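\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\avg}[1]{\left\langle #1 \right\rangle}
\newcommand{\dlyap}{\mathsf{dlyap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bb}{\bar{B}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calU}{\mathcal{U}}
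\newcommand{\calY}{\mathcal{Y}}

\begin{document}

\title{The Iteration Complexity of Policy Iteration\\ for the Linear Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case number of steps that policy iteration (PI) takes on the Linear Quadratic Regulator (LQR). The known global guarantees for this algorithm, which goes back to Kleinman and Hewer, are linear in the effective horizon $\kappa$. They are no better than those for value iteration, and can be exponential in the length of the input. We prove that PI reaches relative error $\eps$ in $O(\log\kappa\,\log(d\kappa)+\log\log(1/\eps))$ steps, where $d$ is the input dimension, and that $\Omega(\log^2\kappa)$ steps can be necessary when $d=1$. We also prove a bound that is free of the horizon. If the state dimension is $n$ and the initial controller is within a factor $\chi\geq2$ of optimal from every state, then the worst case is $\Theta(n\log\chi+\log\log(1/\eps))$ steps. Thus PI takes polynomially many steps on LQR, in contrast to finite Markov decision processes. The polylogarithmic dependence on the horizon extends to inexact policy evaluation, to partial policy improvement, and to systems with multiplicative noise.
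\end{abstract}

\section{Introduction}

The Linear Quadratic Regulator (LQR) has become the standard problem on which reinforcement learning methods for continuous control are analyzed. Many of these methods are versions of policy iteration (PI), which alternates between evaluating the current controller and replacing it by the greedy one. On LQR this is the algorithm of Kleinman~\cite{kleinman} and Hewer~\cite{hewer}. It coincides with Newton's method for the Riccati equation and with the Gauss--Newton method of policy optimization~\cite{fazel}. Since it needs only $Q$-functions, it can also be run without a model~\cite{bradtke,lagoudakis}.

Krauth, Tu, and Recht~\cite{krauth} gave a finite-time analysis of the model-free version. Its cost is the product of the cost of one evaluation and the number of improvement steps. Much has been learned since about the statistical side of LQR~\cite{simchowitz,cassel}. The number of improvement steps is less well understood, even when evaluation is exact. The bounds of \cite{fazel,krauth} have the form $O(\kappa\log(1/\eps))$, where $\kappa$ is a condition number that plays the role of the horizon $1/(1-\gamma)$ of a discounted problem. Value iteration obeys the same bound, so these results do not explain why PI is so much faster in practice. Moreover, $\kappa$ is large for lightly damped or finely sampled systems, and it can be exponential in the state dimension for systems with bounded coefficients~\cite{tsiamis}. For finite Markov decision processes (MDPs), long horizons are a real obstacle: PI can take exponentially many steps when the discount factor is part of the input~\cite{fearnley,hollanders}.

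In this paper we show that the true complexity on LQR is exponentially smaller than the known bounds. For single-input systems of any state dimension, the worst-case number of steps is
\begin{align*}
\Theta\big(\log^2\kappa+\log\log(1/\eps)\big)\:.
\end{align*}
The same holds whenever the number of inputs is polynomial in $\kappa$. We also give a tight bound that depends only on the state dimension and on the sub-optimality of the initial controller.

The earlier analyses compare a step of PI with a step of value iteration, or compare the state distributions of the current and the optimal controller. Either comparison loses a factor of $\kappa$. We instead attach to each step a transfer function $\Gamma$ of norm less than one. For a single input, the progress of the step is measured by the mean of $|\Gamma|^2$ over all frequencies, and the distance to the optimum by the mean of $-\log(1-|\Gamma|^2)$. The horizon enters only through the inequality $1-|\Gamma|^2\geq1/\kappa$, and therefore only logarithmically. The same transfer function limits how far one step can move the closed-loop characteristic polynomial, which gives the lower bounds.

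\section{Main Results}

Consider the system and stage cost
\begin{align}
x_{k+1}=Ax_k+Bu_k+w_k\:,\qquad c(x,u)=x^\T Sx+u^\T Ru\:, \label{eq:system}
\end{align}
where $x_k\in\R^n$, $u_k\in\R^d$, the $w_k\sim\mathcal N(0,\sigma_w^2I)$ are independent, and $S,R\succ0$. A controller $u=Kx$ is stabilizing if $A+BK$ has spectral radius less than one. Its value function and $Q$-function are then the quadratic forms with matrices
\begin{align*}
V_K=\dlyap(A+BK,\,S+K^\T RK)\:,\qquad
Q_K=C+\begin{bmatrix}A&B\end{bmatrix}^\T V_K\begin{bmatrix}A&B\end{bmatrix}\:,
\end{align*}
where $C:=\diag(S,R)$. Its average cost is $J(K)=\sigma_w^2\Tr(V_K)$. The optimal controller is $K_\star$, with value $V_\star$ and cost $J_\star$. We measure accuracy by the relation $V_K\preceq(1+\eps)V_\star$, which implies $J(K)\leq(1+\eps)J_\star$.

\paragraph{Notation.}
We write $\dlyap(L,M)=\sum_{k\geq0}(L^k)^\T ML^k$, $\norm{x}_M^2=x^*Mx$, and $Q(x,u)=\norm{(x,u)}_Q^2$. For a positive definite $Q$ partitioned conformally with $(x,u)$, the greedy controller is $G(Q)=-Q_{22}^{-1}Q_{12}^\T$. Time is indexed by $k$ and iterations by $t$, and we abbreviate $V_t=V_{K_t}$ and $Q_t=Q_{K_t}$. Logarithms are natural unless a base is shown. Throughout, $\eps\in(0,1/2]$, and $c_0$ is a universal constant.

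\subsection{Exact Policy Iteration}

Starting from a stabilizing $K_0$, PI computes
\begin{align}
K_{t+1}=G(Q_t)=-(R+B^\T V_tB)^{-1}B^\T V_tA\:. \label{eq:pi}
\end{align}
Our bounds use two parameters, neither of which depends on the choice of coordinates.

\begin{defn}\label{def:kappa}
A number $\kappa\geq2$ is an \emph{effective horizon} for $K_0$ if $Q_0\preceq\kappa C$ and $V_0\preceq\kappa S$. A number $\chi\geq1$ is a \emph{sub-optimality ratio} for $K_0$ if $V_0\preceq\chi V_\star$.
\end{defn}

The first condition says that the cost-to-go is at most $\kappa$ stage costs, as in the analysis of value iteration by Lincoln and Rantzer~\cite{lincoln}. With $\mu=\lambda_{\min}(C)$, one may take $\kappa=\max\{2,\norm{Q_0}/\mu,\norm{V_0}/\mu\}$. This is at most the parameter called $L/\mu$ in \cite{krauth}. Since $V_\star\succeq S$, one may always take $\chi=\kappa$, but the best $\chi$ can be arbitrarily smaller.

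\begin{thm}\label{thm:upper}
Let $K_0$ be stabilizing, with effective horizon $\kappa$ and sub-optimality ratio $\chi$. Define
\begin{align*}
N_1:=3(1+\log\kappa)\log(2d\kappa)\:,\qquad N_2:=10\,n\log(4\chi)\:.
\end{align*}
Then the iterates of \eqref{eq:pi} satisfy $V_t\preceq(1+\eps)V_\star$ for every
\begin{align*}
t\geq\min\{N_1,N_2\}+\log_2\log_2(1/\eps)+2\:.
\end{align*}
\end{thm}

The bound $N_1$ does not involve the state dimension. The bound $N_2$ involves no norm of the problem data, no stability margin, and no measure of controllability. If $A,B,S,R,K_0$ are rational, then $V_0$ solves a nonsingular rational linear system of polynomial size, so $\log\kappa$ is polynomial in the length of the input. Hence PI, with no line search or other modification, reaches accuracy $\eps$ in polynomially many steps.

Our second result shows that neither bound can be improved.

\begin{thm}\label{thm:lower}
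The following hold for single-input systems.
\begin{enumerate}[(a)]
\item For every sufficiently large $\kappa$, there is an instance with $\norm{A}=\norm{B}=1$, $S=I$, $R=1$, and a stabilizing $K_0$ with effective horizon $\kappa$, such that
\begin{align*}
J(K_t)>2J_\star\quad\text{for all }t\leq\tfrac{1}{400}\log^2\kappa\:.
\end{align*}
\item For every $n\geq1$ and $\chi\geq2$, there is an instance with $n$ states, and a stabilizing $K_0$ with sub-optimality ratio $\chi$, such that
\begin{align*}
V_t\not\preceq1.1\,V_\star\quad\text{for all }t\leq n\log_2\chi\:.
\end{align*}
\end{enumerate}
\end{thm}

The term $\log_2\log_2(1/\eps)$ is needed already for scalar systems (Appendix~\ref{sec:loglog}). The worst case in terms of the horizon is therefore $\Theta(\log^2\kappa+\log\log(1/\eps))$ whenever $d\leq\kappa^{O(1)}$. In terms of $n$ and $\chi\geq2$, it is $\Theta(n\log\chi+\log\log(1/\eps))$ for $\eps\leq0.1$.

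Theorem~\ref{thm:upper} is proved in Appendix~\ref{sec:exact}. For $N_1$, we show that $\log\det(R+B^\T V_tB)$ approaches its limit with contraction factor $1-1/(1+\log\kappa)$. For $N_2$, we find a function of the eigenvalues of $V_\star^{-1}V_t$ that falls by a universal constant at every step until quadratic convergence begins. Theorem~\ref{thm:lower} is proved in Appendix~\ref{sec:lower}. One step of PI changes the phase of the closed-loop characteristic polynomial by less than $\pi/2$, and at most halves its modulus. Part (a) exploits the phase and part (b) the modulus.

\subsection{Approximate Policy Iteration}

When $(A,B)$ is unknown, $Q_t$ is replaced by an estimate $\Qh_t$. The next result allows the estimation errors to be arbitrary, and in particular biased or dependent across iterations.

\begin{thm}\label{thm:approx}
Let $K_0$ be stabilizing with effective horizon $\kappa$, and let
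\begin{align*}
0\leq\eta\leq\frac{1}{32\,\kappa\sqrt{d\,(1+\log(2\kappa))}}\:.
\end{align*}
Suppose that $K_{t+1}=G(\Qh_t)$, where $(1-\eta)Q_t\preceq\Qh_t\preceq(1+\eta)Q_t$ whenever $K_t$ is stabilizing. Then every $K_t$ is stabilizing and satisfies $V_t\preceq2V_0$. Furthermore,
\begin{align*}
V_t\preceq(1+\eps+24\kappa\eta^2)V_\star\quad\text{for all }t\geq c_0\log\kappa\,\log(d\kappa)+\log_2\log_2(1/\eps)\:.
\end{align*}
\end{thm}

Since $Q_t\succeq\mu I$, the hypothesis holds whenever $\norm{\Qh_t-Q_t}\leq\mu\eta$. This is the kind of guarantee that \cite[Theorem 2.1]{krauth} provides for least-squares temporal difference learning. In \cite[Corollary B.3]{krauth}, reaching relative error $\eps$ takes order $(L/\mu)\log(1/\eps)$ evaluations, each with error of order $\eps(\mu/L)^{21/2}$. Theorem~\ref{thm:approx} makes the number of evaluations polylogarithmic in $L/\mu$. For small $\eps$, it tolerates errors of order $\mu\sqrt{\eps/\kappa}$.

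The improvement step need not be exact either. It is enough to collect a fixed fraction of the available advantage at every state.

\begin{thm}\label{thm:partial}
Let $K_0$ be stabilizing with effective horizon $\kappa$, and let $\alpha\in(0,1]$. Suppose that whenever $K_t$ is stabilizing,
\begin{align}
Q_t(x,K_{t+1}x)\leq(1-\alpha)\,Q_t(x,K_tx)+\alpha\min_uQ_t(x,u)\quad\text{for all }x\:. \label{eq:partial}
\end{align}
Then every $K_t$ is stabilizing, $V_{t+1}\preceq V_t$, and
\begin{align*}
V_t\preceq(1+\eps)V_\star\quad\text{for all }t\geq\frac{c_0}{\alpha}\big(\log\kappa\,\log(d\kappa)+\log(1/\eps)\big)\:.
\end{align*}
\end{thm}

As an example, let $H_t=R+B^\T V_tB$. The natural policy gradient update is $K_{t+1}=K_t-sH_t(K_t-G(Q_t))$. With step size $s=1/\norm{H_0}$, it satisfies \eqref{eq:partial} for $\alpha=\lambda_{\min}(R)/\norm{H_0}$ (Appendix~\ref{sec:approx}). The bound of Fazel et al.~\cite{fazel} for this method is a product of $\log(1/\eps)$, a factor comparable to or larger than $1/\alpha$, and a distribution mismatch coefficient that grows with the horizon. Theorem~\ref{thm:partial} removes the mismatch coefficient, at the price of the term $\log\kappa\,\log(d\kappa)$.

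\subsection{Continuous Time and Multiplicative Noise}

Since $N_2$ is independent of the horizon, it survives the limit of fast sampling. For the system $\dot x=Ax+Bu$, let $x^\T V_Kx$ be the integral of the stage cost along the closed-loop trajectory from $x$. Kleinman's iteration is $K_{t+1}=-R^{-1}B^\T V_t$.

\begin{cor}\label{cor:ct}
If $A+BK_0$ is Hurwitz and $V_0\preceq\chi V_\star$, then Kleinman's iterates satisfy $V_t\preceq(1+\eps)V_\star$ for all $t\geq10\,n\log(4\chi)+\log_2\log_2(1/\eps)+3$.
\end{cor}

Finally, suppose that the matrices in \eqref{eq:system} are replaced by i.i.d.\ random pairs $(A_k,B_k)$ with finite second moments. Let $x^\T V_Kx$ be the expected total cost of $K$ from $x$ when $w_k\equiv0$, and call $K$ stabilizing if this is always finite. Put $Q_K=C+\E\big[[A_k\ B_k]^\T V_K[A_k\ B_k]\big]$. PI is again $K_{t+1}=G(Q_t)$, and Definition~\ref{def:kappa} is unchanged.

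\begin{thm}\label{thm:mult}
With multiplicative noise, let $K_0$ be stabilizing, with effective horizon $\kappa$ and sub-optimality ratio $\chi$. Then $V_t\preceq(1+\eps)V_\star$ for all
\begin{align*}
t\geq4\,n\log\chi\cdot\big(\log_2(16\kappa)\big)^2+\log_2\log_2(1/\eps)+1\:.
\end{align*}
\end{thm}

Thus PI takes polynomially many steps in this model as well. Both statements are proved in Appendix~\ref{sec:ext}.

\section{Related Work}

Kleinman~\cite{kleinman} and Hewer~\cite{hewer} proved that PI converges monotonically, and quadratically near the optimum. The possibility of a slow initial phase is well known and has motivated line searches~\cite{benner}. Guo and Lancaster~\cite{guo} studied the asymptotic rate $1/2$ that arises when the optimal closed loop is marginally stable. Global linear rates were given by Fazel et al.~\cite{fazel} using gradient domination, and by Krauth et al.~\cite{krauth} using the contraction of the Riccati map; see also \cite{bu}. Pang and Jiang~\cite{pang} showed that PI is robust to small evaluation errors. For multiplicative noise, convergence of Newton's method is treated in \cite{damm}, and rates based on gradient domination in \cite{gravell}. We know of no earlier global bound for PI on LQR that is polylogarithmic in the horizon or polynomial in the input length. When $(A,B)$ is known and deterministic, doubling algorithms~\cite{anderson} solve the Riccati equation in a logarithmic number of steps. They operate on the model, whereas PI uses only evaluations of controllers.

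For finite MDPs, PI is strongly polynomial when the discount factor is fixed~\cite{ye,hansen}, and exponential otherwise~\cite{fearnley,hollanders}. The closest analogue of our results is the theorem of Etessami, Stewart, and Yannakakis~\cite{etessami} that Newton's method solves probabilistic polynomial systems in polynomially many steps.

On the statistical side, Simchowitz and Foster~\cite{simchowitz} found the optimal regret for adaptive LQR, and Cassel and Koren~\cite{cassel} obtained $\sqrt T$ regret with a model-free method. The sample complexity of model-free methods is studied further in \cite{tu,moghaddam,li}. Our results concern the number of improvement steps and can be combined with any evaluation procedure.

Our proofs draw on several classical ideas. Lemma~\ref{lem:freq} is a form of Kalman's return difference identity~\cite{kalman}. The integral in Proposition~\ref{prop:entropy} is an instance of the Szeg\H{o}--Kolmogorov formula, and is the entropy used in $H_\infty$ control~\cite{mustafa}. Wilson~\cite{wilson} observed, for Newton's method in spectral factorization, that the ratio of successive iterates has positive real part; we turn this fact into a lower bound. Proposition~\ref{prop:hinf} is related to the bound on the $H_\infty$ norm by the sum of Hankel singular values~\cite{glover}, and a product of the form $\exp\Psi$, with $\Psi$ as in \eqref{eq:psi}, occurs in error bounds for stochastic balancing~\cite{green}. The dyadic decomposition in Appendix~\ref{sec:ext} is the standard one for triangular truncation~\cite{kwapien}.

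\section{Conclusion}

We showed that PI on LQR takes order $\log^2\kappa$ steps in terms of the horizon and order $n\log\chi$ steps in terms of the dimension, after which it converges quadratically. Three questions remain. First, our horizon bounds match only when $d\leq\kappa^{O(1)}$, and we do not know whether the term $\log\kappa\log d$ is needed for larger $d$. Second, we have not shown that the threshold on $\eta$ in Theorem~\ref{thm:approx} or the bound in Theorem~\ref{thm:mult} is optimal. Third, it would be interesting to know whether strategy iteration for linear quadratic games, and hence for $H_\infty$ control, also takes polynomially many steps.

\appendix

\section{Analysis for Exact Policy Iteration}\label{sec:exact}

The matrices $V_K$ and $Q_K$ do not depend on the additive noise, so all trajectories below have $w_k\equiv0$. For a function $F$ on the unit circle we write $\avg{F}=\frac1{2\pi}\int_0^{2\pi}F(e^{i\omega})\,d\omega$. Quadratic forms are extended to complex vectors as Hermitian forms.

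\subsection{One Step in the Frequency Domain}

Fix a stabilizing $K$, write $V=V_K$ and $Q=Q_K$, and let $\kappa\geq2$ be any number with $Q\preceq\kappa C$. Define
\begin{align*}
H&=R+B^\T VB\:,& K^+&=G(Q)\:,& L&=A+BK^+\:,\\
\Bb&=BH^{-1/2}\:,& D&=H^{1/2}(K-K^+)\:,& X&=V-V_\star\:.
\end{align*}
Also let $H_\star=R+B^\T V_\star B$ and $L_\star=A+BK_\star$.

For $x\in\Cx^n$ and $u\in\Cx^d$, put $x'=Ax+Bu$ and $v=H^{1/2}(u-K^+x)$, so that $x'=Lx+\Bb v$. Completing the square gives
\begin{align}
c(x,u)+\norm{x'}_V^2=Q(x,u)=Q(x,K^+x)+\norm{v}^2\:. \label{eq:square}
\end{align}
For $u=Kx$ this reads $\norm{x}_V^2=Q(x,K^+x)+\norm{Dx}^2$. Subtracting, and doing the same for $K_\star$, we get
\begin{align}
c(x,u)+\norm{x'}_V^2-\norm{x}_V^2&=\norm{v}^2-\norm{Dx}^2\:, \label{eq:diss}\\
c(x,u)+\norm{x'}_{V_\star}^2-\norm{x}_{V_\star}^2&=\norm{u-K_\star x}_{H_\star}^2\:. \label{eq:diss_star}
\end{align}
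Taking $v=0$ in \eqref{eq:diss} shows that $K^+$ is stabilizing, and that $V^+:=V_{K^+}$ satisfies
\begin{align}
\Delta:=V-V^+=\dlyap(L,D^\T D)=\avg{(zI-L)^{-*}D^\T D(zI-L)^{-1}}\:. \label{eq:delta}
\end{align}
The last equality is Parseval's identity. Summing \eqref{eq:diss_star} along the trajectories of any stabilizing $K'$ gives
\begin{align}
V_{K'}-V_\star=\dlyap\big(A+BK',\,(K'-K_\star)^\T H_\star(K'-K_\star)\big)\:. \label{eq:perf}
\end{align}
Hence $0\preceq\Delta\preceq X$. In particular $V_t$ and $Q_t$ are nonincreasing along \eqref{eq:pi}, so an effective horizon for $K_0$ is one for every $K_t$.

The central object of the analysis is
\begin{align*}
\Gamma(z):=D(zI-L)^{-1}\Bb\:,\qquad r:=\max_{|z|=1}\norm{\Gamma(z)}\:.
\end{align*}
We also need $\Phi(z):=H_\star^{1/2}\big(I+(K^+-K_\star)(zI-L)^{-1}B\big)H^{-1/2}$.

\begin{lem}\label{lem:freq}
For $|z|=1$ we have $I-\Gamma(z)^*\Gamma(z)=\Phi(z)^*\Phi(z)\succeq I/\kappa$. In particular, $r<1$.
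\end{lem}
\begin{proof}
Given $v$, let $x=(zI-L)^{-1}\Bb v$ and $u=K^+x+H^{-1/2}v$. Then $x'=zx$, so the value terms cancel in both \eqref{eq:diss} and \eqref{eq:diss_star}. This leaves
\begin{align*}
\norm{v}^2-\norm{\Gamma(z)v}^2=c(x,u)=\norm{\Phi(z)v}^2\:.
\end{align*}
By \eqref{eq:square}, $\norm{v}^2\leq Q(x,u)\leq\kappa\,c(x,u)$.
\end{proof}

\begin{lem}\label{lem:energy}
Let $(x_k)$ be the trajectory of a stabilizing $K'$ from $x_0=x$. Put $v_k=H^{1/2}(K'-K^+)x_k$, $\calU=(\sum_k\norm{v_k}^2)^{1/2}$, and $\calY=(\sum_k\norm{Dx_k}^2)^{1/2}$. Then
\begin{align}
\norm{x}_V^2-\norm{x}_{V_{K'}}^2=\calY^2-\calU^2\:,\qquad\big|\calY-\norm{x}_\Delta\big|\leq r\,\calU\:. \label{eq:energy}
\end{align}
Consequently $\Delta\succeq(1-r^2)X$, or equivalently $V^+-V_\star\preceq r^2X$.
\end{lem}
\begin{proof}
The identity is the sum of \eqref{eq:diss} over time. Since $x_{k+1}=Lx_k+\Bb v_k$, the sequence $(Dx_k)$ is the sum of $(DL^kx)$ and the response of $\Gamma$ to $(v_k)$. The first has $\ell_2$ norm $\norm{x}_\Delta$, and the second has $\ell_2$ norm at most $r\,\calU$. This gives the inequality. For $K'=K_\star$ we obtain
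\begin{align*}
\norm{x}_X^2\leq(\norm{x}_\Delta+r\,\calU)^2-\calU^2\leq\frac{\norm{x}_\Delta^2}{1-r^2}\:,
\end{align*}
where the last step maximizes over $\calU$.
\end{proof}

\subsection{The Bound in Terms of the Horizon}

Define $\calI(V):=\log\det(R+B^\T VB)-\log\det H_\star\geq0$ and $\ell:=1+\log\kappa$.

\begin{prop}\label{prop:entropy}
We have $\calI(V)\leq\ell\,\Tr(\Bb^\T\Delta\Bb)$ and $\calI(V^+)\leq(1-1/\ell)\,\calI(V)$.
\end{prop}
\begin{proof}
By the identity $\det(I+MN)=\det(I+NM)$,
\begin{align*}
\det\Phi(z)=\sqrt{\frac{\det H_\star}{\det H}}\cdot\frac{\det(zI-L_\star)}{\det(zI-L)}\:.
\end{align*}
Both $L$ and $L_\star$ are stable, and $\avg{\log|z-\lambda|}=0$ when $|\lambda|<1$. So Lemma~\ref{lem:freq} gives
\begin{align*}
\calI(V)=\avg{-\log|\det\Phi|^2}=\avg{-\log\det(I-\Gamma^*\Gamma)}\:.
\end{align*}
By the same lemma, each eigenvalue $s$ of $\Gamma(z)^*\Gamma(z)$ lies in $[0,1-1/\kappa]$. On this interval, convexity gives
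\begin{align*}
-\log(1-s)\leq\frac{\log\kappa}{1-1/\kappa}\,s=\Big(\log\kappa+\frac{\log\kappa}{\kappa-1}\Big)s\leq\ell s\:.
\end{align*}
Therefore $\calI(V)\leq\ell\avg{\Tr(\Gamma^*\Gamma)}=\ell\,\Tr(\Bb^\T\Delta\Bb)$ by \eqref{eq:delta}. The second claim follows from
\begin{align*}
\calI(V^+)-\calI(V)=\log\det(I-\Bb^\T\Delta\Bb)\leq-\Tr(\Bb^\T\Delta\Bb)\:.
\end{align*}
\end{proof}

The potential $\calI$ sees $V$ only on the range of $B$. To control all of $V$, define
\begin{align*}
\xi(V):=\lambda_{\max}(V_\star^{-1}X)\:,\qquad\zeta(V):=\lambda_{\max}(V^{-1}X)=\frac{\xi(V)}{1+\xi(V)}\:,\qquad\beta:=\lambda_{\max}(H_\star^{-1}B^\T XB)\:.
\end{align*}
Our goal is $\xi\leq\eps$. The eigenvalues of $H_\star^{-1}H$ are at least one, and the largest is $1+\beta$. Also $B^\T V_\star B\preceq H_\star$. Hence
\begin{align}
\beta\leq\min\big\{e^{\calI(V)}-1,\ \xi(V)\big\}\:. \label{eq:beta}
\end{align}
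The next lemma allows an inexact step, for use in Appendix~\ref{sec:approx}.

\begin{lem}\label{lem:local}
Let $K'$ be stabilizing, and suppose that $\norm{(K'-K^+)x}_H^2\leq\tau\,c(x,K'x)$ for all $x$. Then
\begin{align*}
\sqrt{\zeta(V_{K'})}\leq\sqrt{\kappa\beta\,\zeta(V)}+\sqrt{(1+\beta)\tau}\:.
\end{align*}
In particular, $\zeta(V^+)\leq\kappa\beta\,\zeta(V)$.
\end{lem}
\begin{proof}
We have $H(K'-K^+)=RK'+B^\T V(A+BK')$, and similarly for $V_\star$. Thus
\begin{align}
H_\star(K'-K_\star)=H(K'-K^+)-B^\T X(A+BK')\:. \label{eq:gain}
\end{align}
Note that $\norm{H_\star^{-1/2}H^{1/2}}^2=1+\beta$ and $\norm{H_\star^{-1/2}B^\T X^{1/2}}^2=\beta$. Moreover,
\begin{align*}
\norm{(A+BK')x}_X^2\leq\zeta(V)\,Q(x,K'x)\leq\kappa\,\zeta(V)\,c(x,K'x)\:.
\end{align*}
Multiplying \eqref{eq:gain} by $H_\star^{-1/2}$ therefore gives
\begin{align*}
\norm{(K'-K_\star)x}_{H_\star}^2\leq\Big(\sqrt{\kappa\beta\,\zeta(V)}+\sqrt{(1+\beta)\tau}\Big)^2c(x,K'x)\:.
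\end{align*}
Now sum along the trajectories of $K'$ and use \eqref{eq:perf}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, the bound $N_1$]
A subscript $t$ indicates a quantity evaluated at $V_t$. Since $H_0\preceq\kappa R\preceq\kappa H_\star$, we have $\calI_0\leq d\log\kappa$. Let $t_0=\lceil\ell\log(8d\kappa^2\log\kappa)\rceil$. Using $\log\kappa\leq\kappa/e$ and $\ell\geq1$, we get $t_0\leq\ell\log(8d\kappa^3)\leq N_1$.

By Proposition~\ref{prop:entropy}, $\calI_{t_0}\leq1/(8\kappa^2)$. Then \eqref{eq:beta} gives $\beta_{t_0}\leq1/(4\kappa^2)$, and Lemma~\ref{lem:local} gives $\zeta_{t_0+1}\leq1/(4\kappa)$. From this point on, $\beta_t\leq\xi_t\leq2\zeta_t$, so $2\kappa\zeta_{t+1}\leq(2\kappa\zeta_t)^2$. It follows that $\xi_{t_0+1+j}\leq2^{-2^j}$ for $j\geq0$. Take $j=\lceil\log_2\log_2(1/\eps)\rceil$.
\end{proof}

\subsection{The Bound in Terms of the Dimension}

Choose a real basis $y_1,\dots,y_n$ with
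\begin{align*}
y_j^\T Vy_l=\mathbf 1\{j=l\}\:,\qquad Xy_j=\rho_j^2\,Vy_j\:,\qquad\rho_j\in[0,1)\:.
\end{align*}
The eigenvalues of $V_\star^{-1}V$ are $\lambda_j=1/(1-\rho_j^2)$. Our second potential is
\begin{align}
\Psi(V):=\sum_{j=1}^n\psi(\lambda_j)=\sum_{j=1}^n\log\frac{1+\rho_j}{1-\rho_j}\:,\qquad\psi(\lambda):=2\log\big(\sqrt\lambda+\sqrt{\lambda-1}\big)\:. \label{eq:psi}
\end{align}
Let $\Delta_j=y_j^\T\Delta y_j$. By Lemma~\ref{lem:energy}, $(1-r^2)\rho_j^2\leq\Delta_j\leq\rho_j^2$. Hence the quantity
\begin{align}
a:=\sum_{j:\,\rho_j>0}\frac{\Delta_j}{\rho_j}\qquad\text{satisfies}\qquad(1-r^2)\sum_j\rho_j\leq a\leq\sum_j\rho_j\:. \label{eq:a}
\end{align}
We show that $\Psi$ falls by at least $a$, and that $r$ is small whenever $a$ is small.

\begin{lem}\label{lem:psi}
We have $\Psi(V^+)\leq\Psi(V)-a$.
\end{lem}
\begin{proof}
The function $\psi$ is concave on $[1,\infty)$, since $\psi'(\lambda)=1/\sqrt{\lambda(\lambda-1)}$. In particular $\psi'(\lambda_j)=1/(\lambda_j\rho_j)$ when $\rho_j>0$. The basis $\sqrt{\lambda_j}\,y_j$ is orthonormal for $V_\star$, and in this basis $V^+$ has diagonal entries $\lambda_j(1-\Delta_j)$. The diagonal of a symmetric matrix is obtained from its eigenvalues by a doubly stochastic map. By Jensen's inequality and then the tangent line bound,
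\begin{align*}
\Psi(V^+)\leq\sum_j\psi(\lambda_j-\lambda_j\Delta_j)\leq\Psi(V)-a\:.
\end{align*}
Here we used that $\Delta_j=0$ when $\rho_j=0$.
\end{proof}

\begin{prop}\label{prop:hinf}
We have $r\leq\big(\sum_j\Delta_j\big)^{1/2}+\pi a$.
\end{prop}
\begin{proof}
Let $g(\omega)=\norm{\Gamma(e^{i\omega})}$. We bound the minimum of $g$ and its total variation. Since $\Bb^\T V\Bb\preceq I$, we have $\Bb\Bb^\T\preceq V^{-1}$. Therefore
\begin{align}
\min_\omega g(\omega)^2\leq\avg{\Tr(\Gamma^*\Gamma)}=\Tr(\Bb^\T\Delta\Bb)\leq\Tr(V^{-1}\Delta)=\sum_j\Delta_j\:. \label{eq:min}
\end{align}

For $z=e^{i\omega}$, define vectors $p_j,q_j\in\Cx^d$ by
\begin{align*}
p_j=D(zI-L)^{-1}y_j\:,\qquad q_j^*=z\,y_j^\T V(zI-L)^{-1}\Bb\:.
\end{align*}
By \eqref{eq:delta}, $\avg{\norm{p_j}^2}=\Delta_j$, so $p_j$ vanishes identically if $\rho_j=0$. Since $\sum_jy_jy_j^\T V=I$,
\begin{align}
\frac{d}{d\omega}\Gamma(e^{i\omega})=-iz\,D(zI-L)^{-2}\Bb=-i\sum_{j:\,\rho_j>0}p_jq_j^*\:. \label{eq:deriv}
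\end{align}
Write $\Gamma=\Gamma(z)$ and $W=I-\Gamma^*\Gamma\succ0$. We claim that at every frequency,
\begin{align}
\rho_j^2\,q_j^*W^{-1}q_j\leq p_j^*(I-\Gamma\Gamma^*)^{-1}p_j\:. \label{eq:balance}
\end{align}

To prove this, for $v\in\Cx^d$ let $x=(zI-L)^{-1}(\Bb v+y_j)$ and $u=K^+x+H^{-1/2}v$. Then $x'=zx-y_j$. Define
\begin{align*}
s(v)&:=\norm{v}^2-\norm{Dx}^2=\norm{v}^2-\norm{\Gamma v+p_j}^2\:,\\
m(v)&:=\norm{x'}_V^2-\norm{x}_V^2=y_j^\T Vy_j-2\re(z\,y_j^\T Vx)=m(0)-2\re(q_j^*v)\:.
\end{align*}
Because $y_j^\T X=\rho_j^2\,y_j^\T V$, the same computation gives $\norm{x'}_X^2-\norm{x}_X^2=\rho_j^2\,m(v)$. Now \eqref{eq:diss} says that $s(v)-m(v)=c(x,u)\geq0$. Subtracting \eqref{eq:diss_star} from \eqref{eq:diss} gives
\begin{align*}
s(v)-\rho_j^2\,m(v)=\norm{u-K_\star x}_{H_\star}^2=\norm{\Phi(z)v+b}^2\:,
\end{align*}
where $b$ does not depend on $v$. The matrix $\Phi(z)$ is invertible by Lemma~\ref{lem:freq}. Hence the function $\varphi(\theta):=\min_v\{s(v)-\theta\,m(v)\}$ satisfies $\varphi(1)\geq0$ and $\varphi(\rho_j^2)=0$. Carrying out the minimization,
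\begin{align*}
\varphi(\theta)=-\norm{\Gamma^*p_j-\theta q_j}_{W^{-1}}^2-\norm{p_j}^2-\theta\,m(0)=-\varphi_0+\varphi_1\theta-\varphi_2\theta^2\:,
\end{align*}
with $\varphi_2=q_j^*W^{-1}q_j$ and $\varphi_0=p_j^*(I+\Gamma W^{-1}\Gamma^*)p_j=p_j^*(I-\Gamma\Gamma^*)^{-1}p_j$. Thus
\begin{align*}
0\leq\rho_j^2\,\varphi(1)-\varphi(\rho_j^2)=(1-\rho_j^2)(\varphi_0-\rho_j^2\varphi_2)\:,
\end{align*}
which is \eqref{eq:balance}.

The function $g$ is Lipschitz. Fix a point $\omega$ where it is differentiable, and let $f,h$ be unit vectors with $f^*\Gamma h=g(\omega)$. The function $\re(f^*\Gamma(e^{i\omega'})h)$ of $\omega'$ lies below $g$ and touches it at $\omega$, so the two have the same derivative there. Also $h^*Wh=1-g(\omega)^2$. By Cauchy--Schwarz and \eqref{eq:balance}, for $\rho_j>0$,
\begin{align*}
|q_j^*h|^2\leq(1-g(\omega)^2)\,q_j^*W^{-1}q_j\leq\frac{1-g(\omega)^2}{\rho_j^2}\,p_j^*(I-\Gamma\Gamma^*)^{-1}p_j\leq\frac{\norm{p_j}^2}{\rho_j^2}\:.
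\end{align*}
So \eqref{eq:deriv} gives $|g'(\omega)|\leq\sum_{j:\rho_j>0}\norm{p_j}^2/\rho_j$. The total variation of $g$ over a period is therefore at most $2\pi a$, and $\max g-\min g\leq\pi a$. Combining this with \eqref{eq:min} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, the bound $N_2$]
Let $\sigma(V)=\sum_j\sqrt{\lambda_j-1}=\sum_j\rho_j/\sqrt{1-\rho_j^2}$. Proposition~\ref{prop:hinf} and \eqref{eq:a} give $r\leq(1+\pi)\sigma(V)$. Lemma~\ref{lem:energy} and the monotonicity of eigenvalues give $\sigma(V^+)\leq r\,\sigma(V)$. Hence at every step,
\begin{align}
\sigma_{t+1}\leq(1+\pi)\,\sigma_t^2\:. \label{eq:sigma}
\end{align}
We have $\Psi\geq0$ and $\Psi(V_0)\leq n\log(4\chi)$. By Lemma~\ref{lem:psi}, there is a $t\leq N_2$ with $a_t<1/10$. Since $\sum_j\Delta_j\leq a$, Proposition~\ref{prop:hinf} gives $r_t^2\leq(\sqrt{0.1}+0.1\pi)^2<0.4$. Then \eqref{eq:a} gives $\sum_j\rho_j\leq1/6$. It follows that $\sigma_t\leq1/\sqrt{35}$, and so $(1+\pi)\sigma_t\leq2^{-1/2}$. By \eqref{eq:sigma}, $\xi_{t+j}\leq\sigma_{t+j}^2\leq2^{-2^j}$ for $j\geq0$. Take $j=\lceil\log_2\log_2(1/\eps)\rceil$.
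\end{proof}

\section{Analysis for the Lower Bounds}\label{sec:lower}

In this section $d=1$. Let $P_K(w)=\det(I-w(A+BK))$. The controller $K$ is stabilizing exactly when $P_K$ has no zero in the closed unit disk. In that case $\log P_K$ denotes the branch that vanishes at $w=0$. We write $P_t$ and $P_\star$ for the polynomials of $K_t$ and $K_\star$.

\begin{lem}\label{lem:speed}
Along \eqref{eq:pi}, for all $|w|\leq1$,
\begin{align*}
|\im\log P_t(w)-\im\log P_{t+1}(w)|<\pi/2\:,\qquad|P_{t+1}(w)|>|P_t(w)|/2\:.
\end{align*}
\end{lem}
\begin{proof}
Take $K=K_t$. Since $A+BK=L+B(K-K^+)$, the matrix determinant lemma gives $P_t(w)/P_{t+1}(w)=1-\Gamma(1/w)$. By Lemma~\ref{lem:freq} and the maximum principle, $|\Gamma(1/w)|<1$ on the closed disk. So the ratio has positive real part and modulus less than two.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Let $m=\frac1{15}\log\kappa$, $\gamma=1-e^{-m}$, and $n=\lceil e^{2m}\rceil$. We assume throughout that $m$ is large.

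\paragraph{The system.}
We use a delay line, with state $x_k=(u_{k-1},\dots,u_{k-n})$. Thus $A$ is the shift matrix and $B$ is the first basis vector. Let $S=I$ and $R=1$. Each input is charged once when it is applied and $n$ more times as part of the state. So the total cost from $x$ is
\begin{align}
\sum_{j=1}^n(n+1-j)\,x(j)^2+(n+1)\sum_{k\geq0}u_k^2\:, \label{eq:delay}
\end{align}
where $x(j)$ is the $j$-th coordinate. Hence $K_\star=0$ and $V_\star=\diag(n,\dots,1)$. Also $P_K(w)=1-\sum_jK(j)\,w^j$, so every real polynomial of degree at most $n$ with constant term one is some $P_K$.

\paragraph{The initial controller.}
Let $F(w)=\exp(4m\arctan(\gamma w))$. On the unit disk, $|\re\arctan|<\pi/4$. Hence $e^{-\pi m}\leq|F|\leq e^{\pi m}$ for $|w|<1/\gamma$, and the $j$-th Taylor coefficient of $F$ has modulus at most $e^{\pi m}\gamma^j$. Define $K_0$ by letting $P_0$ be the Taylor polynomial of $F$ of degree $n$. For $|w|\leq1$,
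\begin{align*}
|P_0(w)-F(w)|\leq\frac{e^{\pi m}\gamma^n}{1-\gamma}\leq\exp\big((\pi+1)m-e^m\big)\leq\tfrac12|F(w)|\:.
\end{align*}
So $K_0$ is stabilizing, and $\frac12e^{-\pi m}\leq|P_0|\leq\frac32e^{\pi m}$ on the closed disk.

Under $K_0$, the convolution of the coefficients of $P_0$ with $(u_k)_{k\geq-n}$ vanishes at all times $k\geq0$. Split this sequence into its past, which is $x_0$, and its future. Parseval's identity then gives
\begin{align*}
\sum_{k\geq0}u_k^2\leq\frac{\max_{|w|=1}|P_0|^2}{\min_{|w|=1}|P_0|^2}\,\norm{x_0}^2\leq9e^{4\pi m}\norm{x_0}^2\:.
\end{align*}
By \eqref{eq:delay}, $1+\norm{V_0}\leq10(n+1)e^{4\pi m}\leq e^{15m}=\kappa$. Since $\norm{[A\ B]}=1$, the number $\kappa$ is an effective horizon for $K_0$.

At the point $w_0=i\gamma^2$, the phase of $P_0$ is large. Using $1-\gamma^3\leq3e^{-m}$,
\begin{align}
\im\log P_0(w_0)\geq2m\log\frac{1+\gamma^3}{1-\gamma^3}-\frac\pi2\geq(2-o(1))\,m^2\:. \label{eq:phase0}
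\end{align}

\paragraph{Good controllers have smaller phase.}
Suppose that $J(K)\leq2J_\star$, that is, $\Tr(V_K-V_\star)\leq n(n+1)/2$. By \eqref{eq:delay}, the input energies $\sum_{k\geq0}u_k^2$ from the $n$ standard basis vectors add up to at most $n/2$. From the $j$-th basis vector, $u_0=K(j)$. From the first, $(u_{-1},u_0,u_1,\dots)$ is the sequence of Taylor coefficients of $1/P_K$. Hence the squared Taylor coefficients of $P_K$ sum to at most $1+n/2\leq n$, and so do those of $1/P_K$. By Cauchy--Schwarz,
\begin{align*}
|\re\log P_K(w)|\leq\tfrac12\log\frac{n}{1-\gamma^2}\leq\big(\tfrac32+o(1)\big)m\qquad\text{for }|w|\leq\gamma\:.
\end{align*}
We recover the imaginary part at $w_0$ from the real part on the circle $|w|=\gamma$. The conjugate Poisson kernel is $2\gamma\sin\omega/(1-2\gamma\cos\omega+\gamma^2)$, and its mean absolute value is $\frac2\pi\log\frac{1+\gamma}{1-\gamma}=(\frac2\pi+o(1))m$. Therefore
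\begin{align}
|\im\log P_K(w_0)|\leq\big(\tfrac3\pi+o(1)\big)m^2\:. \label{eq:phase1}
\end{align}

If $J(K_t)\leq2J_\star$, then \eqref{eq:phase0}, \eqref{eq:phase1}, and Lemma~\ref{lem:speed} give $\pi t/2\geq(2-3/\pi-o(1))m^2\geq m^2$. Thus $t\geq2\log^2\kappa/(225\pi)>\frac1{400}\log^2\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

We first show that a good controller cannot have $|P_K(1)|$ much larger than $|P_\star(1)|$.

\begin{lem}\label{lem:modulus}
If $K$ is stabilizing and $V_K\preceq(1+\eps)V_\star$, then $\log|P_K(1)/P_\star(1)|\leq\pi n\sqrt\eps$.
\end{lem}
\begin{proof}
Let $L_K=A+BK$ and
\begin{align*}
F(z)=\frac{\det(zI-L_K)}{\det(zI-L_\star)}=1-(K-K_\star)(zI-L_\star)^{-1}B\:.
\end{align*}
The resolvent identity gives $(K-K_\star)(zI-L_\star)^{-1}=F(z)\,(K-K_\star)(zI-L_K)^{-1}$. Hence
\begin{align*}
F'(z)/F(z)=(K-K_\star)(zI-L_K)^{-1}V_\star^{-1/2}\cdot V_\star^{1/2}(zI-L_\star)^{-1}B\:.
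\end{align*}
Put $\Sigma=\dlyap(L_\star^\T,BH_\star^{-1}B^\T)$. By Cauchy--Schwarz, Parseval's identity, and \eqref{eq:perf},
\begin{align*}
\avg{|F'/F|}^2\leq\Tr\big(V_\star^{-1}(V_K-V_\star)\big)\Tr(V_\star\Sigma)\leq n\eps\,\Tr(V_\star\Sigma)\:.
\end{align*}
By \eqref{eq:diss_star}, the matrix $V_\star^{1/2}[L_\star V_\star^{-1/2}\ \ BH_\star^{-1/2}]$ has norm at most one. So does its transpose, which means that $L_\star V_\star^{-1}L_\star^\T+BH_\star^{-1}B^\T\preceq V_\star^{-1}$. Thus $\Sigma\preceq V_\star^{-1}$ and $\avg{|F'/F|}\leq n\sqrt\eps$. On the unit circle, $\log|F|$ has mean zero and total variation at most $2\pi n\sqrt\eps$. Its maximum is therefore at most $\pi n\sqrt\eps$.
\end{proof}

The instance has $n$ unstable modes on widely separated time scales. Let $M=e\chi$, and note that $(1+M)^2/(4M)<\chi$ for $\chi\geq2$. For small $\theta>0$ and $j=1,\dots,n$, set $a_j=1-\theta^j$ and $b_j=1-M\theta^j$. Define
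\begin{align*}
A=\diag(1/a_j)\:,\qquad B(j)=\sqrt{1-a_j^2}\big/a_j\:,\qquad S=sI\:,\qquad R=1\:.
\end{align*}
Below, $o(1)$ refers to $\theta\to0$ with $n$ and $\chi$ fixed, and with $s>0$ chosen sufficiently small for each $\theta$.

For $a\in(0,1)$, let $\phi_a=(\sqrt{1-a^2}\,a^k)_{k\geq0}$, a unit vector in $\ell_2$. As $a,b\to1$,
\begin{align}
(\phi_a,\phi_b)_{\ell_2}=\frac{\sqrt{(1-a^2)(1-b^2)}}{1-ab}=(1+o(1))\,\frac{2\sqrt{(1-a)(1-b)}}{(1-a)+(1-b)}\:. \label{eq:gram}
\end{align}
In particular, the Gram matrices of $(\phi_{a_j})_j$ and of $(\phi_{b_j})_j$ both tend to $I$. Solving the dynamics backward in time shows that every bounded trajectory with input $u\in\ell_2$ has $x_0(j)=-(\phi_{a_j},u)_{\ell_2}$. Hence $\norm{x_0}^2\leq(1+o(1))\sum_ku_k^2$, and so $V_\star\succeq(1-o(1))I$.

Let $Y$ be the matrix with entries $Y_{jl}=-(\phi_{a_j},\phi_{b_l})_{\ell_2}$, and let $Y_l$ be its $l$-th column. From $x_0=Y_l$, the input $\phi_{b_l}$ produces the trajectory $x_k=b_l^kY_l$. By \eqref{eq:gram}, $Y\to-\frac{2\sqrt M}{1+M}I$. We may therefore define $K_0$ by $K_0Y_l=\sqrt{1-b_l^2}$ for all $l$. Then $(A+BK_0)Y_l=b_lY_l$, so $K_0$ is stabilizing. As $s\to0$, the matrix $Y^\T V_0Y$ tends to the Gram matrix of $(\phi_{b_l})_l$. It follows that $V_0\to\frac{(1+M)^2}{4M}I$, and so $V_0\preceq\chi V_\star$ for small $\theta$.

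It remains to compare the polynomials at $w=1$. We have $P_0(1)=M^n\prod_j\theta^j$. Apply \eqref{eq:diss_star} with $u=1$ and $x=x'=(I-A)^{-1}B$. This gives
\begin{align*}
1+s\norm{x}^2=H_\star(1-K_\star x)^2=H_\star\,\frac{P_\star(1)^2}{\det(I-A)^2}\:.
\end{align*}
Since $H_\star\geq1$ and $|\det(I-A)|=\prod_j\theta^j/a_j$, we get $|P_0(1)/P_\star(1)|\geq(1-o(1))M^n$. If $V_t\preceq1.1\,V_\star$, then Lemmas~\ref{lem:speed} and~\ref{lem:modulus} yield
\begin{align*}
t\log2\geq n(1+\log\chi)-\pi n\sqrt{0.1}-o(1)\:.
\end{align*}
Because $\pi\sqrt{0.1}<1$, the right-hand side exceeds $n\log\chi$ for small $\theta$. \qed

\subsection{Dependence on the Accuracy}\label{sec:loglog}

Take the scalar instance $A=B=S=R=1$, for which $L_\star\neq0$, and any fixed stabilizing $K_0\neq K_\star$. Setting $K'=K_\star$ in \eqref{eq:gain} gives $H_t(K_{t+1}-K_\star)=-X_tL_\star$. By \eqref{eq:perf}, $X_{t+1}\geq(H_\star L_\star^2/H_0^2)X_t^2$. Hence $\log_2\log_2(1/\eps)-O(1)$ steps are necessary.

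\section{Analysis for Approximate Policy Iteration}\label{sec:approx}

We keep the notation of Appendix~\ref{sec:exact}. Both theorems rest on the fact that an inexact step retains a fixed fraction of the progress $\Delta$ of the exact step.

\begin{lem}\label{lem:compare}
Let $\alpha\in(0,1]$ and $\tau\in[0,1/4]$. Suppose that for all $x$,
\begin{align*}
\norm{(K'-K^+)x}_H^2\leq(1-\alpha)\norm{Dx}^2+\tau\,c(x,K'x)\:.
\end{align*}
Then $K'$ is stabilizing, and
\begin{align*}
(1-2\tau)V_{K'}\preceq V-\frac\alpha4\Delta\:,\qquad\calI(V_{K'})\leq\Big(1-\frac{\alpha}{4\ell}\Big)\calI(V)+4d\tau\:.
\end{align*}
\end{lem}
\begin{proof}
For $u=K'x$, \eqref{eq:diss} gives $\norm{x'}_V^2\leq\norm{x}_V^2-(1-\tau)c(x,u)$, so $K'$ is stabilizing. Write $V'=V_{K'}$ and use the notation of Lemma~\ref{lem:energy}. Summing the hypothesis over time gives $\calU^2\leq(1-\alpha)\calY^2+\tau\norm{x}_{V'}^2$. By \eqref{eq:energy} and $r<1$,
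\begin{align*}
\norm{x}_V^2-\norm{x}_{V'}^2\geq\alpha\calY^2-\tau\norm{x}_{V'}^2\:,\qquad\norm{x}_\Delta^2\leq2\calY^2+2\,\calU^2\leq4\calY^2+2\tau\norm{x}_{V'}^2\:.
\end{align*}
Eliminating $\calY$ gives the first inequality. It implies
\begin{align*}
(1-2\tau)(R+B^\T V'B)\preceq H^{1/2}\Big(I-\frac\alpha4\Bb^\T\Delta\Bb\Big)H^{1/2}\:.
\end{align*}
Take log-determinants, and use Proposition~\ref{prop:entropy} and $-\log(1-2\tau)\leq4\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Put $\bar\kappa=2\kappa$, $\bar\ell=1+\log\bar\kappa$, and $\tau=\bar\kappa\eta^2$. The assumption on $\eta$ says that $\tau\leq1/(256\,d\bar\ell\bar\kappa)$.

We first show by induction that $K_t$ is stabilizing and $V_t\preceq2V_0$. Suppose this holds for $K=K_t$, so that $Q\preceq\bar\kappa C$, and let $K'=K_{t+1}$. Fix $x$, and put $p=(x,K'x)$ and $q=(0,(K'-K^+)x)$. The optimality conditions for $K'$ and $K^+$ are $q^\T\Qh_tp=0$ and $q^\T Q(p-q)=0$. Hence $\norm{q}_Q^2=q^\T(Q-\Qh_t)p\leq\eta\norm{q}_Q\norm{p}_Q$. That is,
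\begin{align}
\norm{(K'-K^+)x}_H^2\leq\eta^2Q(x,K'x)\leq\tau\,c(x,K'x)\:. \label{eq:slack}
\end{align}
So $K'$ is stabilizing by Lemma~\ref{lem:compare}. In \eqref{eq:energy} we have $\calY^2\geq\norm{Dx}^2$ and $\calU^2\leq\tau\norm{x}_{V_{t+1}}^2$. Therefore
\begin{align*}
(1-\tau)\norm{x}_{V_{t+1}}^2\leq\norm{x}_V^2-\norm{Dx}^2=\min_uQ(x,u)&\leq c(x,K_0x)+2\norm{(A+BK_0)x}_{V_0}^2\\
&=2\norm{x}_{V_0}^2-c(x,K_0x)\leq(2-1/\kappa)\norm{x}_{V_0}^2\:.
\end{align*}
Since $\tau\leq1/(2\kappa)$, we get $V_{t+1}\preceq2V_0$.

By \eqref{eq:slack}, Lemmas~\ref{lem:local} and~\ref{lem:compare} now apply at every step, with $\bar\kappa$ in place of $\kappa$ and $\alpha=1$. The latter gives
\begin{align*}
\calI_t\leq e^{-t/(4\bar\ell)}\,d\log\kappa+16\,d\bar\ell\tau\:.
\end{align*}
So after $O(\log\kappa\,\log(d\kappa))$ steps we always have $\calI_t\leq1/(8\bar\kappa)$, and then $\beta_t\leq1/(4\bar\kappa)$ by \eqref{eq:beta}. From then on, Lemma~\ref{lem:local} gives
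\begin{align}
\zeta_{t+1}\leq2\bar\kappa\beta_t\zeta_t+3\tau\leq\tfrac12\zeta_t+3\tau\:. \label{eq:zeta_rec}
\end{align}
Since $6\tau\leq1/(32\bar\kappa)$, after $\lceil\log_2(32\bar\kappa)\rceil$ further steps we always have $8\bar\kappa\zeta_t\leq1/2$. Now use $\beta_t\leq2\zeta_t$ in \eqref{eq:zeta_rec} to get
\begin{align*}
8\bar\kappa\zeta_{t+1}\leq\max\big\{(8\bar\kappa\zeta_t)^2,\ 48\bar\kappa\tau\big\}\:.
\end{align*}
As $48\bar\kappa\tau\leq1$, after $j$ more steps we have $8\bar\kappa\zeta_t\leq\max\{2^{-2^j},48\bar\kappa\tau\}$. Thus $\xi_t\leq2\zeta_t\leq2^{-2^j}+24\kappa\eta^2$, which is the claim once $j\geq\log_2\log_2(1/\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
By \eqref{eq:square}, condition \eqref{eq:partial} is the hypothesis of Lemma~\ref{lem:compare} with $\tau=0$. Hence every $K_t$ is stabilizing and
\begin{align}
V_{t+1}\preceq\Big(1-\frac\alpha4\Big)V_t+\frac\alpha4V_t^+\preceq V_t\:, \label{eq:mix}
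\end{align}
where $V_t^+$ is the value of $G(Q_t)$. The lemma also gives $\calI_t\leq e^{-\alpha t/(4\ell)}d\log\kappa$. So after $O(\alpha^{-1}\log\kappa\,\log(d\kappa))$ steps we always have $\beta_t\leq1/(2\kappa)$. Lemma~\ref{lem:local} then gives $\zeta(V_t^+)\leq\zeta_t/2$, which implies $\xi(V_t^+)\leq\xi_t/2$. By \eqref{eq:mix}, $\xi_{t+1}\leq(1-\alpha/8)\xi_t$. Since $\xi_t\leq\xi_0\leq\kappa$, another $\lceil8\alpha^{-1}\log(\kappa/\eps)\rceil$ steps suffice.
\end{proof}

For the natural policy gradient update, $K_{t+1}-K^+=(I-sH_t)(K_t-K^+)$. If $V_t\preceq V_0$, then $0\preceq I-sH_t\preceq(1-\alpha)I$ for $s=1/\norm{H_0}$ and $\alpha=s\lambda_{\min}(R)$. Since $I-sH_t$ commutes with $H_t$, this gives \eqref{eq:partial}. Then \eqref{eq:mix} gives $V_{t+1}\preceq V_0$, so \eqref{eq:partial} holds at every step by induction.

\section{Analysis for Continuous Time and Multiplicative Noise}\label{sec:ext}

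\begin{proof}[Proof of Corollary~\ref{cor:ct}]
For $h>0$, consider the discrete-time instance $(I+hA,\,hB,\,hS,\,hR)$. With $L_K=A+BK$, its evaluation and improvement steps are
\begin{align*}
L_K^\T V+VL_K+hL_K^\T VL_K+S+K^\T RK=0\:,\qquad K^+=-(R+hB^\T VB)^{-1}B^\T V(I+hA)\:.
\end{align*}
At $h=0$ these are Kleinman's equations, and his iterates all have $L_K$ Hurwitz~\cite{kleinman}. If $L_K$ is Hurwitz, then $V$ and $K^+$ are continuous functions of the controller and of $h$ near $(K,0)$. Moreover, nearby controllers stabilize the discrete-time instance for small $h>0$. By induction, the discrete-time iterates started from $K_0$ satisfy $V_t^{(h)}\to V_t$ as $h\to0$, for each fixed $t$.

The derivative of the continuous-time Riccati equation at $V_\star$ is the invertible Lyapunov operator of $A+BK_\star$. So $V_\star^{(h)}\to V_\star$ by the implicit function theorem. Hence $K_0$ has sub-optimality ratio $\chi+o(1)$ in the discrete-time instance. Apply the bound $N_2$ of Theorem~\ref{thm:upper} and let $h\to0$.
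\end{proof}

We turn to multiplicative noise. Let $H=Q_{22}$, and define $K^+$, $D$, and $v$ as before. The identity \eqref{eq:diss} holds with $\E\norm{x'}_V^2$ in place of $\norm{x'}_V^2$. Thus $K^+$ is stabilizing, and $\norm{x}_\Delta^2=\sum_k\E\norm{Dx_k}^2$ along its trajectory from $x$. The iterates $V_t$ decrease to a limit, and $D_t\to0$ because $D_t^\T D_t\preceq V_t-V_{t+1}$. Passing to the limit in \eqref{eq:diss} shows that this limit satisfies \eqref{eq:diss_star} in expectation. It is therefore the optimal value $V_\star$, attained by a stabilizing $K_\star$.

Call an input $(v_k)$ adapted if each $v_k$ is a function of $(A_j,B_j)_{j<k}$, and give sequences the norm $(\sum_k\E\norm{v_k}^2)^{1/2}$. Let $r$ now denote the norm of the linear map that takes an adapted input to $(Dx_k)$, where $x_0=0$ and $u_k=K^+x_k+H^{-1/2}v_k$. The proof of Lemma~\ref{lem:energy} applies with expectations added, and gives
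\begin{align}
V^+-V_\star\preceq r^2X\:. \label{eq:mult_contract}
\end{align}
(If $r\geq1$ there is nothing to prove.) The next lemma replaces Proposition~\ref{prop:hinf}.

\begin{lem}\label{lem:dyadic}
Suppose that $V\preceq\kappa S$ and $\Delta\preceq\delta V$. Then $r\leq\Lambda\sqrt\delta$, where $\Lambda=\log_2(16\kappa)$.
\end{lem}
\begin{proof}
Consider an adapted input of norm one that vanishes from time $k$ onward. Summing \eqref{eq:diss} gives $\E\norm{x_k}_V^2\leq1$. After time $k$, this quantity shrinks by a factor of at least $1-1/\kappa$ per step, by \eqref{eq:diss} and $S\succeq V/\kappa$. So the output from time $k+j$ onward has squared norm
\begin{align}
\E\norm{x_{k+j}}_\Delta^2\leq\delta\,e^{-j/\kappa}\:. \label{eq:hankel}
\end{align}

Let $p=\lceil\log_2(2\kappa)\rceil$, and cut the time axis into blocks of length $2^p$. The output at each time is the sum of the responses to the inputs at strictly earlier times. We sort the pairs of input and output times into groups.

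For $l=1,\dots,p$, the $l$-th group consists of the pairs that lie in the left and right halves of a common dyadic interval of length $2^l$. Different intervals of this length have disjoint inputs and disjoint outputs. By \eqref{eq:hankel} with $j=0$, each such group contributes an operator of norm at most $\sqrt\delta$. These groups cover all pairs within a block.

For $l\geq1$, the pairs whose blocks are exactly $l$ apart form a further group. By \eqref{eq:hankel} with $j=(l-1)2^p$, it contributes an operator of norm at most $\sqrt\delta\,e^{-(l-1)}$. Summing over all groups gives $r\leq(p+2)\sqrt\delta\leq\Lambda\sqrt\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
Let $\delta_t=\lambda_{\max}(V_t^{-1}(V_t-V_{t+1}))$. Since $\delta_t\leq\xi_t$, Lemma~\ref{lem:dyadic} and \eqref{eq:mult_contract} give $\xi_{t+1}\leq\Lambda^2\xi_t^2$ at every step.

Step $t$ reduces $\log\det V_t$ by at least $\delta_t$, and the total reduction is at most $n\log\chi$. So there is a $t\leq4\Lambda^2n\log\chi$ with $\delta_t<1/(4\Lambda^2)$. At this step $r^2\leq1/4$, and \eqref{eq:mult_contract} gives $X\preceq\frac43\Delta$. Hence $\zeta_t\leq1/(3\Lambda^2)$ and $\Lambda^2\xi_t\leq1/2$. It follows that $\xi_{t+j}\leq2^{-2^j}$ for $j\geq0$. Take $j=\lceil\log_2\log_2(1/\eps)\rceil$.
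\end{proof}

\end{document}
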